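# Diversity-aware clustering with an unbounded number of centers: a tight parameterized approximation

Claude

*Autonomous unpublished manuscript*

**Abstract.** In diversity-aware $k$-median, one opens $k$ facilities so that each of $t$ possibly intersecting groups receives a required number of them. The optimal approximation ratio $1+\frac2e+\epsilon$ is known to be attainable in time exponential in both $k$ and $t$. We remove $k$ from the parameter. Our algorithm is deterministic, attains the same ratio, and satisfies the budget and every requirement exactly. It is fixed-parameter tractable in $t$ and the largest requirement, for arbitrary $k$. The result follows from a reduction that calls an algorithm for unconstrained clustering only twice. The reduction also applies to $k$-means.

## 1 Introduction

Suppose that an assembly of several hundred delegates is to represent a population, and that a few seats are reserved for each of several minorities. If distances measure disagreement, choosing the delegates is a $k$-median problem, and the reserved seats are lower bounds on the number of centers taken from certain groups. One delegate may count towards several groups. This is the *diversity-aware $k$-median* problem (Div-$k$-Med) of Thejaswi, Ordozgoiti and Gionis [18].

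Finding any feasible solution is NP-hard, so some exponential cost must be expected. Thejaswi, Gadekar, Ordozgoiti and Osadnik [17] gave a randomized $(1+\frac2e+\epsilon)$-approximation in time $(2^t\,\mathrm{poly}(k/\epsilon))^k\,\mathrm{poly}(n)$, and obtained the ratio $1+\frac8e+\epsilon$ for the $k$-means objective. In our example, this running time is exponential in the size of the whole assembly, even if only one seat is reserved.

Unconstrained $k$-median has since been approximated within $1+\frac2e+\epsilon$ in polynomial time [14]. We show that, with requirements, the exponential cost can be confined to the reserved seats.

**Contributions.** Let $\kappa$ be the smallest number of facilities that meet the requirements, regardless of cost. If no requirement exceeds $r$, then $\kappa\le\min\{k,rt\}$.

- We give a deterministic $(1+\frac2e+\epsilon)$-approximation for Div-$k$-Med that is fixed-parameter tractable (FPT) in $(\kappa,t)$, and hence in $(r,t)$ (Theorem 4.1). For these parameters, [17] obtained the ratio $3+\epsilon$ using $2k$ centers.
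- We show that any $\rho$-approximation for the unconstrained problem yields the ratio $\max\{\rho,1+\frac2e\}+\epsilon$ for Div-$k$-Med, and $\max\{\rho,1+\frac8e\}+\epsilon$ for its $k$-means version (Theorem 4.2).

Section 2 fixes notation and Section 3 recalls the relevant lower bounds. We state our results in Section 4 and prove them in Section 5. Section 6 discusses earlier work and the sources of our techniques, and Section 7 concludes.

## 2 Preliminaries

**Notation.** Let $(U,d)$ be a metric space with $n$ points and rational distances, with clients $C\subseteq U$ and facilities $F\subseteq U$. We take $z=1$ for $k$-median and $z=2$ for $k$-means, and write
$$\mathrm{cost}(J,S)=\sum_{j\in J}d(j,S)^z,\qquad \mathrm{cost}(S)=\mathrm{cost}(C,S),\qquad \alpha_z=1+\frac{3^z-1}{e}.$$
Balls $B(y,\lambda)$ are open. Ties are broken in a fixed way. By $\mathrm{poly}(n)$ we mean a polynomial in the input length. For $a,b\ge0$ and $0<\epsilon\le1$,
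$$(a+b)^z\le(1+\epsilon)a^z+(2/\epsilon)\,b^z. \tag{1}$$

**Definition 2.1 (Div-$k$-Med and Div-$k$-Means).** The input also contains groups $G_1,\dots,G_t\subseteq F$, positive integer requirements $\vec r=(r[1],\dots,r[t])$, and $k\le|F|$. The task is to minimize $\mathrm{cost}(S)$ over sets $S\subseteq F$ of size $k$ with $|S\cap G_i|\ge r[i]$ for all $i$.

It suffices to find a set of size at most $k$, since adding facilities does no harm. Put
$$r=\max_i r[i],\qquad R=\sum_i r[i],\qquad W=\prod_i(r[i]+1).$$
In a feasible instance $r\le\kappa\le\min\{k,R\}$. Also $2^t\le W\le\min\{(r+1)^t,2^R\}$.

A *label* is an integer vector between $\vec0$ and $\vec r$, so there are $W$ labels. We add labels by $\vec v\oplus\vec v'=\min\{\vec v+\vec v',\vec r\}$, coordinatewise. This operation is associative and commutative. The label of a facility is its group-membership vector, and the label of a set or tuple is the sum of the labels of its members. A set meets the requirements exactly when its label is $\vec r$.

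**Lemma 2.2.** *Given lists of items with labels and rational costs, we can find a cheapest choice of one item per list with a prescribed total label, or report that none exists, in time $W$ times a polynomial.*

*Proof.* Process the lists in order, storing a cheapest partial choice for each label. ∎

This is essentially the feasibility program of [17]. Give each facility a list with two items: taking it at cost 1, and skipping it at cost 0. The lemma then finds a smallest set $S_{\min}$ that meets the requirements, and thus $\kappa$.

We use the following result as a black box.

**Theorem 2.3 ([14, Theorem 1.1]).** *For every fixed $\epsilon>0$, there is a deterministic polynomial-time $(1+\frac2e+\epsilon)$-approximation for $k$-median in finite rational metrics with specified candidate facilities. It opens at most $k$ facilities.*

## 3 Hardness

The following limits are direct consequences of known results.

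**Proposition 3.1.**

1. *Unless $\mathrm P=\mathrm{NP}$, no algorithm that is FPT in $(\kappa,t)$ has a constant ratio below $\alpha_z$.*
2. *Under the exponential time hypothesis (ETH), feasibility cannot be decided in time $2^{o(\kappa+t)}\mathrm{poly}(n)$ or $2^{o(R)}\mathrm{poly}(n)$.*

*Proof.* With the single group $G_1=F$ and $r[1]=1$, we have $\kappa=t=1$ and the problem is unconstrained. It is NP-hard to approximate below $\alpha_z$ [10].

For the second claim, use the vertices of a graph as facilities and their closed neighborhoods as groups with requirement one [18]. Feasible sets are dominating sets, and $\kappa\le R=t=|V|$. Under ETH, Dominating Set has no $2^{o(|V|)}$-time algorithm [6]. ∎

## 4 Our results

**Theorem 4.1.** *For every fixed $\epsilon>0$, Div-$k$-Med has a deterministic $(1+\frac2e+\epsilon)$-approximation with running time*
$$(2^\kappa W)^{O_\epsilon(\log(\kappa+1))}\cdot\mathrm{poly}(n).$$

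The first factor does not involve $k$. It is bounded both by $(R+1)^{O_\epsilon(R)}$ and by
$$2^{O_\epsilon(\kappa\log(\kappa+1)+t\log^2(t+1))}.$$
For the latter bound, use $W\le(\kappa+1)^t$ and distinguish $\kappa\le t^2$ from $\kappa>t^2$. In particular, the running time is polynomial for every $k$ when $R=O(\log n/\log\log n)$. By Proposition 3.1, the ratio is optimal, and the exponent is optimal up to logarithmic factors.

Theorem 4.1 follows by combining Theorem 2.3 with a reduction.

**Theorem 4.2.** *Let $z\in\{1,2\}$, and let $\mathcal A$ be a $\rho$-approximation for the unconstrained problem, where $\rho$ is a constant. For every fixed $\epsilon>0$, the diversity-aware problem has a $(\max\{\rho,\alpha_z\}+\epsilon)$-approximation that calls $\mathcal A$ at most twice. Apart from these calls, it is deterministic and runs in time $(2^\kappa W)^{O_\epsilon(\log(\kappa+1))}\mathrm{poly}(n)$, where the degree of the polynomial is an absolute constant.*

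In Theorem 4.1, the degree of the polynomial may depend on $\epsilon$ through Theorem 2.3.

Taking for $\mathcal A$ the FPT algorithms of [5] recovers both ratios of [17] in time FPT in $(k,t)$. For Div-$k$-Means with unbounded $k$, we inherit the ratio of the polynomial-time algorithm used, for example $5+\epsilon$ from [3]. We do not claim $1+\frac8e+\epsilon$ in that setting. Theorem 4.2 shows that it is attainable if and only if it is attainable for unconstrained $k$-means in polynomial time.

## 5 Algorithms

This section proves Theorem 4.2. The algorithm (Algorithm 1) covers two cases. If $\kappa$ centers can be removed cheaply from an optimal solution, we spend $\kappa$ centers on the requirements and let $\mathcal A$ place the others. Otherwise, an unconstrained solution already locates all but $O_\epsilon(\kappa)$ of the optimal centers (Section 5.1). Choosing the remaining centers is a coverage problem with a prescribed label (Section 5.2), which we set up by enumeration (Section 5.3). Section 5.4 assembles the solution.

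We assume that $\epsilon\le1/20$ is the reciprocal of an integer, and prove the ratio $\max\{\rho,\alpha_z\}+O(\epsilon)$. Constants hidden by $O(\cdot)$ depend only on $\rho$.

Fix an optimal solution $O$, of cost $\mathrm{OPT}$. We may assume $k\ge2$. We may also assume $\mathrm{OPT}>0$, because a solution of cost zero contains $C$ and can be found by Lemma 2.2.

### 5.1 Locating most of the optimal centers

Let $A$ be the output of $\mathcal A$ with budget $k$, padded to size $k$. Its members are called *anchors*. We have $\mathrm{cost}(A)\le\rho\,\mathrm{OPT}$. For a client $j$ and a center $o\in O$, put
$$g_j=d(j,O)+d(j,A),\qquad \omega(o)=\sum_{j\text{ served by }o\text{ in }O}g_j^z .$$
Then $\sum_{o\in O}\omega(o)\le2(1+\rho)\mathrm{OPT}$.

For an anchor $a$, let $\sigma_a=d(a,A\setminus\{a\})$, and define
$$F_a=\{f\in F:d(f,a)\le\epsilon\sigma_a\},\qquad N_a=\{j\in C:d(j,a)\le\sigma_a/5\}.$$
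Both sets lie in $B(a,\sigma_a/2)$. Every point of this ball has $a$ as its unique nearest anchor, so the balls are disjoint. Note that $a\in F_a$. By the triangle inequality,
$$d(y,f)\le(1+20\epsilon)\,d(y,f')\qquad\text{if } f,f'\in F_a\text{ and }d(y,a)>\sigma_a/5. \tag{2}$$

Call $a$ *good* if $B(a,\sigma_a/2)$ contains exactly one center of $O$, and this center lies in $F_a$. That center is the *partner* $o(a)$. Let $D$ be the set of anchors that are not good, and let $m=|D|$. Exactly $m$ centers of $O$ are not partners. We list them as $X^*=(x_1^*,\dots,x_m^*)$.

**Lemma 5.1.** *Let $M=\lceil288(1+\rho)\kappa/\epsilon^3\rceil$. If $m>M$, then $k>\kappa$ and some $k-\kappa$ facilities have cost at most $(1+\epsilon)\mathrm{OPT}$.*

*Proof.* Let $s_o=d(o,O\setminus\{o\})$. Pair each $o\in O$ satisfying $d(o,A)\le\epsilon s_o/3$ with its nearest anchor. The balls $B(o,s_o/2)$ are disjoint, so these anchors are distinct. Let $q$ be the number of unpaired centers, which is also the number of unpaired anchors.

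We first show $m\le3q$. Discard a pair $(o,a)$ if $B(o,s_o/2)$ contains an unpaired anchor, or if $B(a,\sigma_a/2)$ contains an unpaired center. By disjointness, at most $2q$ pairs are discarded.

Consider a remaining pair $(o,a)$. The only anchor in $B(o,s_o/2)$ is $a$, so $\sigma_a\ge(\frac12-\frac\epsilon3)s_o\ge s_o/3$. Hence $o\in F_a$. Every other paired center has a different nearest anchor, and so lies outside $B(a,\sigma_a/2)$. Thus $a$ is good, and $m\le3q$.

Now draw an arc from each unpaired center to its nearest other center in $O$. A graph with out-degrees at most one is 3-colorable. So there is a set of at least $q/3>M/9$ unpaired centers with no arc between them. Remove the $\kappa$ members of this set with smallest $\omega$.

The head of the arc from each removed center $o$ stays open. For a client $j$ of $o$, we have $s_o<3d(o,A)/\epsilon\le3g_j/\epsilon$. Its new distance is therefore at most $4g_j/\epsilon$. The cost increases by at most
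$$\frac{16}{\epsilon^2}\cdot\frac{9\kappa}{M}\cdot2(1+\rho)\mathrm{OPT}\le\epsilon\,\mathrm{OPT}.\qquad∎$$

### 5.2 Coverage with a prescribed label

Let $E$ be a finite set with nonnegative rational weights $\mu_u$, and let $\Pi_1,\dots,\Pi_m$ be nonempty lists of items. Each item has a label and covers a subset of $E$. For $X\in\Pi_1\times\dots\times\Pi_m$, let $\mathrm{miss}(X)$ be the weight left uncovered.

**Lemma 5.2.** *In time $(2^mW)^{O(\epsilon^{-4}\log(m+1))}$ times a polynomial, we can deterministically compute a family of tuples with the following property. For every tuple $X^*$, the family contains a tuple $X$ with the same label and*
$$\mathrm{miss}(X)\le\tfrac1e\,\mu(E)+\big(1-\tfrac1e\big)\mathrm{miss}(X^*)+3\epsilon\mu(E).$$

*Intuition.* Guessing the label of each item of $X^*$, as in [17], would take $2^{tm}$ trials. Instead, we forecast which item of $X^*$ covers each element, and use the forecast to guide a dynamic program over labels. If the program fails, one of its entries exposes an error in the forecast. We guess that entry and correct the forecast. Only $O_\epsilon(\log(m+1))$ corrections are needed.

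*Proof.* The cases $m=0$ and $\mu(E)=0$ are trivial. A *forecast* $w$ gives each $u\in E$ a probability vector $(w_{u0},w_{u1},\dots,w_{um})$. For $I\subseteq[m]$ and a partial tuple $X=(x_h)_{h\in I}$, define
$$\Phi(X)=\sum_{u\text{ not covered by }X}\mu_u\prod_{h\in[m]\setminus I}(1-w_{uh}).$$
For a complete tuple, $\Phi(X)=\mathrm{miss}(X)$.

*The table.* Given $w$, let $T[\emptyset,\vec0]$ be the empty tuple. For $I\ne\emptyset$, consider all tuples obtained from an entry $T[I\setminus\{h\},\vec v']$, with $h\in I$, by adding an item of $\Pi_h$. Among those with label $\vec v$, if there are any, let $T[I,\vec v]$ be one that minimizes $\Phi$.

*The tests.* A *test* is a matrix $\phi\in[0,1]^{E\times\{0,\dots,m\}}$. We use the test $\phi^0_{uh}=\mathbf 1[h=0]$, and one test $\phi^X$ for each entry $X=T[I,\vec v]$. If $X$ does not cover $u$ and $h\in[m]\setminus I$, then
$$\phi^X_{uh}=\prod_{h'\in[m]\setminus(I\cup\{h\})}(1-w_{uh'}).$$
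All other entries of $\phi^X$ are zero.

*The search.* Put $\delta=\epsilon^2/2$. We build a tree of forecasts of depth $\lceil\delta^{-2}\ln(m+1)\rceil$, with the uniform forecast at the root. A node $w$ has one child for each of its tests $\phi$, given by $w'_{uh}\propto w_{uh}(1-\delta\phi_{uh})$. We output the entries $T[[m],\vec v]$ of all nodes.

Fix $X^*$. Let $\pi(u)$ be an index $h$ such that $x_h^*$ covers $u$, or $0$ if there is none. Define
$$\mathrm{err}(w,\phi)=\sum_u\mu_u\Big(\sum_{h=0}^m w_{uh}\phi_{uh}-\phi_{u\pi(u)}\Big).$$
Call a node *accurate* if all of its tests have error at most $\epsilon^2\mu(E)$.

*Some node is accurate.* The quantity $\Psi(w)=\sum_u\mu_u\ln(1/w_{u\pi(u)})$ is nonnegative, and equals $\mu(E)\ln(m+1)$ at the root. Since $-s-s^2\le\ln(1-s)\le-s$ on $[0,\frac12]$, the child $w'$ for a test $\phi$ satisfies
$$\Psi(w')-\Psi(w)\le-\delta\,\mathrm{err}(w,\phi)+\delta^2\mu(E).$$
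From an inaccurate node we can therefore decrease $\Psi$ by more than $\delta^2\mu(E)$. Following such children, we reach an accurate node within the stated depth.

*An accurate node gives the required tuple.* By convexity,
$$\prod_{h\in[m]}(1-w_{uh})\le e^{w_{u0}-1}\le\tfrac1e+\big(1-\tfrac1e\big)w_{u0}.$$
The test $\phi^0$ gives $\sum_u\mu_uw_{u0}\le\mathrm{miss}(X^*)+\epsilon^2\mu(E)$. Hence
$$\Phi(\emptyset)\le\tfrac1e\mu(E)+\big(1-\tfrac1e\big)\mathrm{miss}(X^*)+\epsilon\mu(E). \tag{3}$$

We grow $I$ from $\emptyset$ to $[m]$, following the entry $X_I$ of the table whose label is that of $(x_h^*)_{h\in I}$. For $h\in[m]\setminus I$, adding $x_h^*$ to $X_I$ gives a candidate for $X_{I\cup\{h\}}$. That entry therefore exists, and
$$\Phi(X_{I\cup\{h\}})-\Phi(X_I)\le\Delta_h:=\sum_u\mu_u\phi^{X_I}_{uh}\big(w_{uh}-\mathbf 1[\pi(u)=h]\big).$$
Let $\nu_h=\sum_u\mu_uw_{uh}$. Then
$$\Delta_h\le\nu_h,\qquad\sum_{h\in[m]}\nu_h\le\mu(E),\qquad\sum_{h\in[m]\setminus I}\Delta_h=\mathrm{err}(w,\phi^{X_I})\le\epsilon^2\mu(E).$$
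As long as $\sum_{h\in[m]\setminus I}\nu_h\ge\epsilon\mu(E)$, some remaining index has $\Delta_h\le\epsilon\nu_h$, and we add it. These steps increase $\Phi$ by at most $\epsilon\mu(E)$ in total. We then add the other indices in any order, which costs at most $\epsilon\mu(E)$ more. Together with (3), this proves the bound for $X_{[m]}$.

Each node has at most $2^mW+1$ children. All forecasts are rational, and their bit lengths grow by a factor $O(m)$ and an additive $O(\log(1/\epsilon))$ per level. The stated running time covers both the size of the tree and this arithmetic. ∎

### 5.3 Setting up the coverage problem

Assume now that $m\le M$. We describe a list of guesses, and analyze the trial in which all of them are correct. Trials in which a step is undefined are abandoned.

We cannot afford to guess $D$, which is one of $\binom km$ sets. We will guess its expensive members, and close substitutes for the others.

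**Scale.** Guess $d_{\max}=\max_jd(j,O)$, and a number $\Gamma=2^id_{\max}^z$ with $\mathrm{OPT}\le\Gamma\le2\,\mathrm{OPT}$. There are $O(n^2\log n)$ choices. Put $\theta=\epsilon^2\Gamma/M$, so that
$$m\theta\le2\epsilon^2\mathrm{OPT}. \tag{4}$$

**Heavy anchors.** Let $a(j)$ be the nearest anchor of client $j$, and let $C_a=\{j:a(j)=a\}$. An anchor is *heavy* if $\mathrm{cost}(C_a,A)>\theta$. There are at most $\rho M/\epsilon^2$ heavy anchors. Guess the set $D_H$ of heavy members of $D$, and let $D_L=D\setminus D_H$. For $b\in D$, let $\tau(b)$ be the center of $O$ nearest to $b$.

**Leaders.** Consider the sets $C\cap B(f,\lambda)$, with $f\in F$, whose cost under $A$ exceeds $\theta$. There are at most $n^2$ of them. A client drawn with probability proportional to $d(j,A)^z$ lies in any given one with probability at least $\epsilon^2/(\rho M)$. The greedy algorithm therefore finds $O(M\epsilon^{-2}\log n)$ clients that hit them all. Let $Y$ consist of these clients, all heavy anchors, and one arbitrary point.

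Let $\ell_h$ be the point of $Y$ nearest to $x_h^*$, and let $\lambda_h=d(x_h^*,\ell_h)$. The set $J_h=C\cap B(x_h^*,\lambda_h)$ avoids $Y$, so
$$\mathrm{cost}(J_h,A)\le\theta. \tag{5}$$

Put $\xi=\epsilon^2d_{\max}/n$, so that $n\xi^z\le\epsilon^2\mathrm{OPT}$. Form a grid from $\infty$ and the values $\xi(1+\epsilon)^i$, $i\ge0$, up to the first one exceeding $2\rho n\,d_{\max}$. Guess $\ell_h$ and the smallest grid value $\hat\lambda_h\ge\lambda_h$. Every client has $g_j\le2\rho n\,d_{\max}$, so
$$\hat\lambda_h\le(1+\epsilon)\lambda_h+\xi\qquad\text{if }\lambda_h\le g_j\text{ for some client }j. \tag{6}$$

**Substitutes.** Fix $Q\subseteq O$ of size at most $R$ that meets the requirements. Let $Z$ be the set of good anchors whose partners lie in $Q\cup\tau(D)$. We must avoid closing these anchors. Number the facilities by distinct integers in $[n]$.

**Lemma 5.3.** *Among the first $N=O((M+R)^2\epsilon^{-2}\log n)$ primes, there is a prime $p$ such that:*

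1. *distinct facilities of $D_L\cup Z\cup X^*$ have distinct residues modulo $p$;*
2. *the sum of $\mathrm{cost}(C_a,A)+\omega(o(a))$, over good anchors $a$ congruent to a member of $D_L$, is at most $\epsilon^2\mathrm{OPT}$.*

*Proof.* Choose one of the $N$ primes uniformly. Two distinct facilities are congruent with probability at most $(\log_2n)/N$. Since $|Z|\le R+M$, the first property fails with probability at most $(3M+R)^2(\log_2n)/N$. The sum in the second property has expectation $O(M\log n/N)\cdot\mathrm{OPT}$. For a suitable $N$, Markov's inequality makes both failure probabilities smaller than $\frac12$. ∎

Guess $p$, the number $m$, and the residue of each $x_h^*$. For each $b\in D_L$, guess the following, but not $b$ itself:

- the residue of $b$;
- the index $h$ with $\tau(b)=x_h^*$, or that there is none;
- the value $c_b$ obtained by rounding $|C_b|\,d(b,O)^z$ up to a multiple of $\theta$.

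There are $O(M/\epsilon^2)$ choices for $c_b$, because $d(b,O)\le g_j$ for all $j\in C_b$.

Let $K_b$ be the set of anchors in $A\setminus D_H$ congruent to $b$. These sets are disjoint and are determined by the guesses. Define
$$K=\bigcup_{b\in D_L}K_b,\qquad A_0=A\setminus(D_H\cup K).$$
All anchors in $A_0$ and in $K\setminus D_L$ are good. By Lemma 5.3(1), $Z\subseteq A_0$.

**Lists.** Let $\Pi_h$ consist of the facilities $x$ that satisfy all of the following:

- (a) $x$ has the residue of $x_h^*$, and $x\notin F_a$ for every $a\in A_0$;
- (b) $d(x,\ell_h)\le\hat\lambda_h$;
- (c) $\min_{a\in K_b}|C_a|\,d(a,x)^z\le c_b$ for every $b\in D_L$ with $\tau(b)=x_h^*$.

We have $x_h^*\in\Pi_h$. Indeed, (a) holds because $x_h^*$ is not a partner, and (c) holds because $b\in K_b$.

**Clients.** Partition the clients into
$$C^K=\bigcup_{a\in K}C_a,\qquad C^N=\bigcup_{a\in A_0}N_a,\qquad C'=C\setminus(C^K\cup C^N).$$
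By (4) and Lemma 5.3(2),
$$\mathrm{cost}(C^K,A)\le3\epsilon^2\mathrm{OPT}. \tag{7}$$
Each $j\in C'$ has $a(j)\in A_0\cup D_H$. Define its *backup distance* as
$$\beta_j=\min\Big\{d(j,A_0),\ \min_{h\in[m]}\big(d(j,\ell_h)+\hat\lambda_h\big)\Big\},$$
where an empty minimum is $\infty$.

**Lemma 5.4.** *We have*
$$\sum_{j\in C'}\beta_j^z\le3^z\,\mathrm{cost}(C',O)+O(\epsilon)\mathrm{OPT}$$
*and*
$$\sum_{j\in C'}\min\{\beta_j,d(j,X^*)\}^z\le\mathrm{cost}(C',O)+O(\epsilon)\mathrm{OPT}.$$

*Proof.* By (6) and the triangle inequality,
$$\beta_j\le d(j,x_h^*)+(2+\epsilon)\lambda_h+\xi\qquad\text{whenever }\lambda_h\le g_j. \tag{8}$$
We distinguish three cases, according to the center that serves $j$ in $O$.

*Case 1: the center is $o(a)$ with $a\in A_0$.* Since $j\notin N_a$, (2) gives $\beta_j\le(1+20\epsilon)d(j,O)$.

*Case 2: the center is $o(a)$ with $a\in K$.* We claim that $\beta_j\le5g_j+\xi$. This is clear if $a(j)\in A_0$. Otherwise $b=a(j)$ belongs to $D_H\subseteq Y$, and $d(b,\tau(b))\le g_j$. There are two possibilities.

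- If $\tau(b)$ is a partner $o(a')$, then $a'\in Z\subseteq A_0$. As $d(b,a')\ge\sigma_{a'}$, (2) gives $d(b,a')\le2g_j$. Hence $\beta_j\le3g_j$.
- If $\tau(b)=x_h^*$, then $\lambda_h\le g_j$ and $d(j,x_h^*)\le2g_j$. The claim follows from (8).

By Lemma 5.3(2), the sum of $\beta_j^z$ over Case 2 is $O(\epsilon^2)\mathrm{OPT}$.

*Case 3: the center is $x_h^*$.* If $j\notin J_h$, then $\lambda_h\le d(j,O)$, and (8) gives $\beta_j\le(3+\epsilon)d(j,O)+\xi$.

Suppose $j\in J_h$. If $a(j)\in A_0$, then $\beta_j\le d(j,A)$. Otherwise $a(j)\in Y$, so $\lambda_h\le g_j$ and (8) applies. In either event,
$$\beta_j\le(3+\epsilon)d(j,O)+3d(j,A)+\xi.$$
By (4) and (5), the clients in $\bigcup_hJ_h$ cost at most $2\epsilon^2\mathrm{OPT}$ under $A$. Applying (1), the sum of $\beta_j^z$ over Case 3 is at most $3^z$ times the cost of these clients under $O$, plus $O(\epsilon)\mathrm{OPT}$.

Adding the three cases gives the first inequality. For the second, use $d(j,X^*)=d(j,O)$ in Case 3. ∎

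**The coverage instance.** For each $j\in C'$, cut the interval $[0,\beta_j^z]$ at the values $d(j,f)^z$, $f\in F$. Each piece is an element of $E$, with its length as weight. A facility $x$ covers the pieces of $j$ that lie above $d(j,x)^z$. Thus
$$\mu(E)=\sum_{j\in C'}\beta_j^z,\qquad\mathrm{miss}(X)=\sum_{j\in C'}\min\{\beta_j,d(j,X)\}^z.$$
By Lemma 5.4, the family of Lemma 5.2 contains a tuple $X$ with the label of $X^*$ and
$$\sum_{j\in C'}\min\{\beta_j,d(j,X)\}^z\le\alpha_z\,\mathrm{cost}(C',O)+O(\epsilon)\mathrm{OPT}. \tag{9}$$

### 5.4 The FPT approximation algorithm

**Algorithm 1.**

1. Compute $S_{\min}$. If $k>\kappa$, run $\mathcal A$ with budget $k-\kappa$, and record the union of its output with $S_{\min}$.
2. Compute the anchors $A$.
3. For every choice of the guesses of Section 5.3, and every tuple $X$ returned by Lemma 5.2:
   - Using Lemma 2.2, choose $f_a\in F_a$ for each $a\in A_0$. Minimize $\sum_{a\in A_0}\mathrm{cost}(N_a,\{f_a\})$, subject to $S_0=X\cup\{f_a:a\in A_0\}$ having label $\vec r$.
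   - In each class $K_b$, choose an anchor $a_b$ that minimizes $|C_{a_b}|\,d(a_b,S_0)^z$.
   - Record $S=S_0\cup\big(K\setminus\{a_b:b\in D_L\}\big)$.
4. Among the recorded sets of size at most $k$ that meet the requirements, return a cheapest one, padded to size $k$.

*Proof of Theorem 4.2.* If $m>M$, then by Lemma 5.1, Step 1 records a feasible set of cost at most $\rho(1+\epsilon)\mathrm{OPT}$. Otherwise, consider Step 3 with the correct guesses and the tuple $X$ from (9).

*Feasibility.* By condition (a) and Lemma 5.3(1), the members of $X$ are distinct and lie outside the disjoint sets $F_a$, $a\in A_0$. So no facility is counted twice in the label of $S_0$.

Since $Z\subseteq A_0$, we have $Q\subseteq X^*\cup\{o(a):a\in A_0\}$. As $X$ and $X^*$ have the same label, the choice $f_a=o(a)$ is admissible. Therefore $S_0$ exists and meets the requirements. Moreover,
$$|S|\le m+|A_0|+|K|-|D_L|=m+k-|D_H|-|D_L|=k.$$

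*Clients in $C^N$.* For $a\in A_0$, a client of $N_a$ is within $\sigma_a/4$ of $o(a)$, and at least $3\sigma_a/10$ from every other center of $O$. It is therefore served by $o(a)$. Comparing with the admissible choice $f_a=o(a)$ gives
$$\mathrm{cost}(C^N,S)\le\mathrm{cost}(C^N,O).$$

*Clients in $C'$.* By (2), $d(j,f_a)\le(1+20\epsilon)d(j,a)$ for every $a\in A_0$. By condition (b), $d(j,x_h)\le d(j,\ell_h)+\hat\lambda_h$ for every $h$. Hence $d(j,S)\le(1+20\epsilon)\min\{\beta_j,d(j,X)\}$, and (9) gives
$$\mathrm{cost}(C',S)\le\alpha_z\,\mathrm{cost}(C',O)+O(\epsilon)\mathrm{OPT}.$$

*Clients in $C^K$.* For every $b\in D_L$, we claim that
$$|C_{a_b}|\,d(a_b,S_0)^z\le(1+O(\epsilon))\,|C_b|\,d(b,O)^z+\theta. \tag{10}$$
If $\tau(b)=x_h^*$, this follows from condition (c) for $x_h$. Otherwise $\tau(b)=o(a)$ with $a\in Z\subseteq A_0$. Then (2) gives $d(b,f_a)\le(1+20\epsilon)d(b,O)$, and $b$ itself is a candidate for $a_b$. This proves (10).

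Next, apply (1) to $d(b,O)\le d(j,O)+d(j,A)$ for each $j\in C_b$. Since $b$ is not heavy,
$$|C_b|\,d(b,O)^z\le(1+\epsilon)\,\mathrm{cost}(C_b,O)+2\theta/\epsilon. \tag{11}$$

Route the clients of $a_b$ through $a_b$ to $S_0$, and leave the other clients of $C^K$ at their anchors. By (1),
$$\mathrm{cost}(C^K,S)\le(1+\epsilon)\sum_{b\in D_L}|C_{a_b}|\,d(a_b,S_0)^z+\frac2\epsilon\,\mathrm{cost}(C^K,A).$$
The sets $C_b$ are disjoint subsets of $C^K$. So (4), (7), (10) and (11) bound the right-hand side by $\mathrm{cost}(C^K,O)+O(\epsilon)\mathrm{OPT}$.

Adding the three parts gives $\mathrm{cost}(S)\le(\alpha_z+O(\epsilon))\mathrm{OPT}$. Rescaling $\epsilon$ yields the stated ratio.

**Running time.** After the scale, we guess $O(M)$ values, each from a range of size $((M+R)\epsilon^{-1}\log n)^{O(1)}$. We have $R\le t\kappa\le tM$ and $t^M\le M^Me^t$. Also $(\log n)^{O(M)}\le M^{O(M)}n$. The number of trials is therefore at most $(M/\epsilon)^{O(M)}2^{O(t)}\mathrm{poly}(n)$.

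By Lemmas 2.2 and 5.2, a trial takes time $(2^MW)^{O(\epsilon^{-4}\log M)}\mathrm{poly}(n)$. Since $M=O(\kappa/\epsilon^3)$ and $2^t\le W$, the total is $(2^\kappa W)^{O_\epsilon(\log(\kappa+1))}\mathrm{poly}(n)$. ∎

## 6 Related work

Cohen-Addad et al. [5] obtained the ratios $1+\frac2e+\epsilon$ and $1+\frac8e+\epsilon$ in time FPT in $k$. Our leaders, radii and backup distances come from their work.

Distinguishing instances by their sensitivity to the removal of a few centers underlies the reduction of Li and Svensson [12] and the $(2+\epsilon)$-approximation of Cohen-Addad et al. [4]. The latter also separates expensive from cheap centers of a reference solution. The closest relative of Section 5.3 is OpenAI's recovery algorithm [15]. It attains $1+\frac2e+\epsilon$ for unconstrained $k$-median from an anchor solution that accurately represents all but logarithmically many clusters. With requirements, even a well-placed anchor may belong to the wrong groups, and closing a substitute may destroy feasibility. We address these issues by choosing again inside each $F_a$ and by protecting the set $Z$.

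Lemma 5.3 is color coding [1] by hashing modulo primes [7]. Greedy dynamic programs for constrained submodular maximization appear in [13]. The correction of forecasts in Lemma 5.2 is the multiplicative weights method [2], used against a family of tests in the manner of [19].

**Fair center selection.** For disjoint groups, the problem reduces to matroid median [18], which has a $(7.081+\epsilon)$-approximation [11]. For two disjoint groups with budgets, local search gives $5+\epsilon$ [8]. For intersecting groups, the algorithm of [17] has been extended to upper bounds [16] and, with larger ratios, to capacities [9]. The tight ratios were recently obtained under matroid intersection constraints as well [20]. The constant-factor algorithms in these last four papers all take $k$ as a parameter.

## 7 Conclusions & future work

We have shown that the optimal ratio for diversity-aware $k$-median can be attained with an exponential cost that depends only on the requirements, for any number of centers. The constants are large, and we make no claim of practicality.

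Two questions are left open. Our proof uses the fact that extra centers never violate a requirement, so it does not cover upper bounds on groups. We also do not know whether the ratio $1+\frac2e+\epsilon$ is attainable in time FPT in $t$ alone.
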